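# Signalling for Electricity Demand Response: Why is Truth Telling Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aïd, Kowli and Kulkarni study a linear-quadratic model in which a transmission system operator (TSO) commits to a policy for reporting a bounded renewable generation to a consumer. They prove that truthful reporting is optimal under marginal cost pricing. We give a simpler proof. Up to a constant, the TSO's expected profit is a fixed fraction of the consumer's expected surplus, and the consumer is best off when he knows the truth. The argument needs neither Jensen's inequality nor the second moment of the posterior mean. It also gives their threshold between truth and silence for tariffs of nonnegative slope. For several consumers who receive one public message, it gives the threshold without a potential function and corrects a normalisation in the original formula.

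**Keywords:** Bayesian persuasion, demand response, marginal cost pricing, value of information

## 1. Introduction

The operator of a power system knows more about the coming wind and solar output than its customers do. If the tariff depends on the gap between consumption and renewable output, the operator can move demand simply by announcing a forecast. Since it also collects the bill and pays for the missing energy, it may be tempted to blur that forecast.

Aïd, Kowli and Kulkarni [1] model this as a Bayesian persuasion problem with quadratic costs and an affine tariff. Their main theorem says that blurring never pays when the price equals the marginal cost. This note gives a short proof of that theorem which also explains it: under such a tariff, the operator and the consumer rank all signalling policies in the same order.

### 1.1. Main contributions

The idea is to measure both payoffs from zero consumption. Let $\beta$ be the slope of the marginal cost and $c$ the consumer's adjustment cost coefficient. Under marginal cost pricing, selling $y$ units raises the TSO's profit by $\frac12\beta y^2$, whatever the generation. A consumer who finds it optimal to buy $y$ units expects a surplus of $\frac12(c+2\beta)y^2$, whatever his belief. The two amounts are proportional, so the policy that is best for the consumer is best for the TSO.

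This proves the main theorem of [1] under its original hypotheses (Proposition 3.1). The proof in [1] substitutes the best response into the TSO's criterion and expands it. It then shows that the linear terms do not depend on the policy, and bounds the remaining second moment by conditional Jensen inequalities. We need none of these steps. Our only inequality is that a function does not exceed its maximum.

The original proof is already short, and the bound it obtains from Jensen's inequality is equivalent to the optimality of truth telling. The saving is that the consumer's own optimisation supplies the comparison, so that bound never has to be stated or proved. As a result, the argument also applies when consumption must be nonnegative, and to some consumers who do not compute posteriors (Remarks 3.1 and 3.2).

The same idea gives the two extensions in [1]: tariffs of any nonnegative slope (Proposition 3.2), and several consumers with a public message and a positive slope (Proposition 3.3). For two or more consumers, the condition for truth telling in [1] is sufficient but not necessary, and we give the exact one.

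### 1.2. Related works

The model and the statements of Propositions 3.1 and 3.2 come from [1]. We know of no other proof written for this model. The shortest alternative known to us specialises the convexity criterion of Kamenica and Gentzkow [4], or its quadratic form studied by Tamura [9]. One writes the sender's payoff as a function of the posterior mean, checks its curvature and applies Jensen's inequality. This is in substance the route of [1].

Munif, Varma and Lasaulce [6] treat a related scalar problem by expanding the sender's loss and using orthogonality of the estimation error. General conditions for full disclosure are given by Kolotilin, Corrao and Wolitzky [5] and by Catonini and Stepanov [3]. Munif et al. [7] study demand response with messages travelling the other way, from consumers to an aggregator. None of these results is used below.

Our ingredients are classical. That information cannot hurt a single decision maker is the elementary direction of Blackwell's theorem [2]. That aligned preferences lead to full disclosure is well known in persuasion [4]. Writing an optimised quadratic payoff as a multiple of the squared quantity is standard in work on information in oligopoly; see Vives [10]. Proportional division of surplus is familiar from monopoly with linear demand; see Weyl and Fabinger [11] for the general principle. Our contribution is to notice that these facts turn the problem of [1] into one of common interest.

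## 2. Model

### 2.1. Model: single consumer

We recall the model of [1]. The renewable generation $q$ is a bounded random variable whose law is known to both parties. The TSO commits to a *signalling policy* $\pi(\cdot\mid q)$, the conditional law of a message $\tilde q$ with values in the support of $q$. *Truth telling* is the policy $\tilde q=q$. *Silence* is a policy whose message is independent of $q$.

After seeing the message, the consumer reduces his baseline $y_0$ by an amount $a\in\mathbb R$ and consumes $y=y_0-a$. The shortfall $x=y-q$ determines the production cost and the unit price,

$$f(x)=kx+\tfrac12\beta x^2,\qquad p(x)=k+bx,$$

where $k,\beta>0$. *Marginal cost pricing* is the case $b=\beta$, that is, $p=f'$.

We take $y$ as the decision variable. For given $u,c>0$, the consumer's utility and the TSO's net cost are

$$U(q,y)=uy-\tfrac12c(y_0-y)^2-p(y-q)\,y,\qquad C(q,y)=f(y-q)-p(y-q)\,y. \tag{1}$$

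The consumer maximises $\mathbb E[U(q,y)\mid\tilde q]$. We write $y^\pi$ for his choice, $\hat a^\pi=y_0-y^\pi$ for the corresponding reduction, and $\hat q=\mathbb E[q\mid\tilde q]$. The TSO chooses $\pi$ to minimise

$$J^{\rm T}(\pi)=\mathbb E\big[C(q,y^\pi)\big]. \tag{2}$$

Finally, we define the consumer's surplus and its expected value by

$$S(q,y)=U(q,y)-U(q,0),\qquad V(\pi)=\mathbb E\big[S(q,y^\pi)\big]. \tag{3}$$

Since $U(q,0)=-\frac12cy_0^2$ is a constant, maximising $U$ is the same as maximising $S$. Identities between random variables are understood almost surely.

## 3. Results

### 3.1. Why is truth telling optimal?

The main theorem of [1] involves the constants

$$a_0=\frac{k+2\beta y_0-u}{c+2\beta},\qquad \lambda=\frac{\beta}{c+2\beta}.$$

**Proposition 3.1** ([1, Proposition 3.1]). *Assume $b=\beta$.*

*(i) Under any policy $\pi$, the consumer's unique best response is $\hat a^\pi=a_0-\lambda\hat q$. Its mean $a_0-\lambda\mathbb E[q]$ is the same for all policies.*

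*(ii) Truth telling minimises $J^{\rm T}$ over all policies.*

**Proof.** Put $r=u-k+cy_0$ and $\gamma=c+2\beta$. Collecting powers of $y$ in (1) gives

$$S(q,y)=(r+\beta q)\,y-\tfrac12\gamma y^2,\qquad C(q,y)=f(-q)-\tfrac12\beta y^2. \tag{4}$$

(i) Given the message, the consumer maximises the parabola $S(\hat q,\cdot)$, whose vertex is at $y^\pi=(r+\beta\hat q)/\gamma$. Thus $\hat a^\pi=a_0-\lambda\hat q$, and $\mathbb E[\hat q]=\mathbb E[q]$ gives its mean.

(ii) The height of that vertex is $\frac12\gamma(y^\pi)^2$, so $V(\pi)=\frac12\gamma\,\mathbb E[(y^\pi)^2]$. Since $\lambda=\beta/\gamma$, the second formula in (4) gives

$$J^{\rm T}(\pi)=\mathbb E[f(-q)]-\lambda V(\pi). \tag{5}$$

A consumer who is told the truth obtains $\max_yS(q,y)$ at every $q$, and no policy can give him more. So truth telling maximises $V$, and therefore minimises $J^{\rm T}$. $\square$

This completes the proof of the main theorem. The next two remarks, both for $b=\beta$, show how little of the model part (ii) uses.

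**Remark 3.1. Nonnegative consumption:** Suppose the consumer must choose $y\ge0$. His choice becomes $\max\{0,(r+\beta\hat q)/\gamma\}$, whose mean can depend on the policy. His maximal expected surplus given the message is still $\frac12\gamma(y^\pi)^2$. Hence (5) and part (ii) hold with the same proof, the maximum now being over $y\ge 0$.

**Remark 3.2. No posterior is needed:** Let $Z$ be any square-integrable random consumption that cannot be improved by rescaling. This means that $t=1$ maximises

$$\mathbb E[S(q,tZ)]=t\,\mathbb E[(r+\beta q)Z]-\tfrac12\gamma t^2\,\mathbb E[Z^2]$$

over $t>0$. Then $\mathbb E[(r+\beta q)Z]=\gamma\mathbb E[Z^2]$, so $\mathbb E[S(q,Z)]=\frac12\gamma\mathbb E[Z^2]$. As in the proof above,

$$\mathbb E[C(q,Z)]=\mathbb E[f(-q)]-\lambda\,\mathbb E[S(q,Z)]\ \ge\ J^{\rm T}(\text{truth}).$$

For example, truth telling remains optimal against a consumer who only uses the best affine function of the message. His rule cannot be improved by rescaling, and under truth telling it is the fully informed optimum. Certifying a policy through a weighted first-order condition is in the spirit of Smolin and Yamashita [8].

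### 3.2. Departing from marginal cost pricing

Now let $b>0$ be arbitrary and put $\gamma=c+2b$. The formulas (4) become

$$S(q,y)=(r+bq)\,y-\tfrac12\gamma y^2,\qquad C(q,y)=f(-q)-\tfrac12\beta y^2-(b-\beta)(y-q)\,y. \tag{6}$$

As before, $y^\pi=(r+b\hat q)/\gamma$ and $V(\pi)=\frac12\gamma\,\mathbb E[(y^\pi)^2]$. The formula for $y^\pi$ can be written as

$$b\,(y^\pi-\hat q)=r-(b+c)\,y^\pi. \tag{7}$$

Condition the last term of $C$ on the message and use (7). This gives

$$J^{\rm T}(\pi)=K+\frac{2P}{b\gamma}\,V(\pi),\qquad P=(b-\beta)(b+c)-\tfrac12\beta b, \tag{8}$$

where $K=\mathbb E[f(-q)]-(1-\beta/b)\,r\,\mathbb E[y^\pi]$. The term $K$ does not depend on $\pi$, because $\mathbb E[y^\pi]=(r+b\mathbb E[q])/\gamma$. Moreover,

$$V(\text{silence})\le V(\pi)\le V(\text{truth}). \tag{9}$$

The upper bound holds for the reason given in Proposition 3.1. The lower bound holds because the consumer is free to ignore the message. Note that (8) and (9) use only (6), $b\ne0$ and $\gamma>0$.

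So the two parties rank policies in the same order when $P<0$, and in opposite orders when $P>0$.

**Proposition 3.2** ([1, Proposition 3.2]). *Let $b\ge0$ and*

$$\bar b(c)=\tfrac12\big(\tfrac32\beta-c\big)+\sqrt{\tfrac14\big(\tfrac32\beta-c\big)^2+\beta c}.$$

*(i) If $b\le\bar b(c)$, truth telling is optimal.*

*(ii) If $b>\bar b(c)$, silence is optimal.*

**Proof.** If $b=0$, the consumer's choice does not depend on the message and all policies tie. For $b>0$, write $P=b^2-(\frac32\beta-c)b-\beta c$. This quadratic in $b$ has one negative root and the positive root $\bar b(c)$. So $P\le0$ exactly when $b\le\bar b(c)$, and both claims follow from (8) and (9). $\square$

**Remark 3.3. Sharpness:** Suppose $q$ is not almost surely constant, $b\neq0$ and $\gamma>0$. The unique maximiser $(r+bq)/\gamma$ of $S(q,\cdot)$ is then not constant, so $V(\text{silence})<V(\text{truth})$. Truth telling is therefore strictly suboptimal for $b>\bar b(c)$.

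The hypothesis $b\ge0$ is implicit in [1] and cannot be dropped. For $-c/2<b<0$ we have $P=b(b+c)-\beta(c+\frac32b)<0$. The coefficient of $V$ in (8) is then positive, and silence strictly beats truth. For $b\le-c/2$ the consumer's problem has no unique solution.

### 3.3. Several consumers

Let $b>0$, and let $n$ consumers receive the same message about the total generation $q$. Write $Y=\sum_jy_j$. As in [1], the TSO's cost is $C(q,Y)$, and the consumers play a Nash equilibrium with utilities

$$U^i=u_iy_i-\tfrac12c_i(y_i^0-y_i)^2-p(Y-q)\,y_i,\qquad c_i>0.$$

Each $U^i$ is strictly concave in $y_i$. With $r_i=u_i-k+c_iy_i^0$, the equilibria after a given message are therefore the solutions of

$$(b+c_i)\,y_i=r_i-b\,(Y-\hat q),\qquad i=1,\dots,n. \tag{10}$$

Define the parameters $c_e,r_e$ of an equivalent single consumer by

$$\frac1{b+c_e}=\sum_{i=1}^n\frac1{b+c_i},\qquad \frac{r_e}{b+c_e}=\sum_{i=1}^n\frac{r_i}{b+c_i}.$$

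Dividing (10) by $b+c_i$ and summing shows that $Y$ satisfies (7) with $(c,r)=(c_e,r_e)$. Although $c_e$ may be negative, $b+c_e$ is positive, and so is $\gamma=c_e+2b$. Hence (7) determines $Y$, and (10) determines each $y_i$. These values do sum to $Y$, so there is exactly one equilibrium.

The total $Y$ is thus the best response of a single consumer whose surplus is given by (6) with parameters $(c_e,r_e)$. Consequently (8) and (9) apply, and the coefficient of $V$ has the sign of

$$g(b):=\frac{P}{b\,(b+c_e)}=1-\frac\beta b-\frac\beta2\sum_{i=1}^n\frac1{b+c_i}. \tag{11}$$

**Proposition 3.3.** *Let $b>0$ and $c_1,\dots,c_n>0$, and let the message be public. The function $g$ has a unique positive zero $b_n^*$, and $b_n^*>\beta$. Truth telling is optimal if $b\le b_n^*$. If $b>b_n^*$, silence is optimal, and it is strictly better than truth telling unless $q$ is almost surely constant.*

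**Proof.** On $(0,\infty)$, the function $g$ is continuous and increases strictly from $-\infty$ to $1$. Also $g(\beta)<0$. Now apply (8), (9) and the strict inequality in Remark 3.3. $\square$

A population sustains truth telling over at least as wide a range of tariffs as any one of its members, or as a consumer with its average cost. With $\bar c=\frac1n\sum_ic_i$,

$$\bar b(\bar c)\ \le\ \bar b\big(\min_ic_i\big)\ \le\ b_n^*. \tag{12}$$

The appendix proves (12) and compares $b_n^*$ with the threshold given in [1].

## A. Proof of the threshold comparison

Let

$$g_1(b;c)=1-\frac\beta b-\frac{\beta}{2(b+c)}$$

be the function (11) for one consumer. Its positive zero is $\bar b(c)$. Keeping only the largest term of the sum in (11) gives

$$g(b)\le g_1\big(b;\min_ic_i\big)\le g_1(b;\bar c).$$

All three functions increase strictly in $b$, so their zeros lie in the reverse order. This proves (12).

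In [1, Section 3.3], the condition for truth telling is $h(b)\le0$, where

$$h(b)=b(1-\hat\lambda)-\beta\big(1-\tfrac12\hat\lambda\big),\qquad \hat\lambda=\frac{\hat c}{1+\hat c},\qquad \hat c=\frac1n\sum_{i=1}^n\frac b{b+c_i}.$$

Multiplying by $(1+\hat c)/b$ shows that $h$ has the sign of the strictly increasing function

$$\tilde g(b)=1-\frac\beta b-\frac\beta{2n}\sum_{i=1}^n\frac1{b+c_i}.$$

We have $g\le\tilde g\le g_1(\cdot\,;\bar c)$, the second inequality being that between the harmonic and arithmetic means. Hence $h(b)\le0$ does imply that truth telling is optimal, and the zero of $h$ lies between $\bar b(\bar c)$ and $b_n^*$. This recovers both the sufficient condition and the threshold inequality of [1].

For $n\ge2$, however, $g<\tilde g$, so the zero of $h$ is strictly below $b_n^*$. For instance, $n=2$, $\beta=c_1=c_2=1$ and $b=\frac32$ give $g=-\frac1{15}$ and $\tilde g=\frac2{15}$. The difference comes from the potential function in [1]. Its partial derivatives contain $b(Y-\hat q)/n$, whereas the utilities stated there give $b(Y-\hat q)$, as in (10).
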